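# Optimism Is Universal: Sampling Code World Models Explores Almost as Well as Any Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

WorldCoder explores by writing a program that fits its experience and predicts a reachable reward, then planning in that program. We analyze an idealized version for finite episodic tasks, which samples exactly from a description-length prior over a universal language and whose programs can read the current episode's history. Suppose some algorithm reaches the goal in $N$ episodes, and the world has an $L$-bit program. For deterministic worlds and algorithms, the sampler needs $\tilde O(N\min(N,L))$ episodes, which is tight up to logarithms in every universal language. For stochastic worlds, a sampler using square-root likelihoods needs $\tilde O(NL)$. The constants are exponential in the competing algorithm's code length and independent of the task. Sampling matters: every universal language for deterministic worlds has a dialect in which always choosing the shortest program takes exponentially many episodes, even when $N=1$.

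## 1 Introduction

Suppose you must open a safe, and its combination is written in a notebook across the room. You would read the notebook. An optimistic agent that understands the room might never do so. Each of its hypotheses says that some combination opens the safe, and none says that reading pays, so it tries combinations one at a time. Examples like this are the standard argument that optimism needs an added incentive to seek information [13, 14].

WorldCoder, due to Tang, Key and Ellis [1], is an optimist whose hypotheses are Python programs. They must fit the data ($\phi_1$) and admit a plan that earns reward ($\phi_2$). Its authors argue that a Turing-complete language is important, and observe that $\phi_2$ makes the agent invent rewards that lead it to useful places. Their stated bound, however, grows with the *logical dimensionality* of the model class, the size of the largest dataset in which each record can be violated alone. With two actions and horizon $H$, this is at least $2^H$ for Python, because a program can special-case any action sequence. How well does optimism explore when the hypotheses are arbitrary programs?

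We show that it competes with every algorithm. The reason is that an exploration strategy can be written as a reward function. For every program that fits the data, a slightly longer one says: "the world works like this, and there is also a prize for doing what strategy $A$ would do in its $i$-th episode." Planning in this false model carries out a step of $A$.

| Rule for choosing a model that satisfies $\phi_1\wedge\phi_2$ | Episodes to reach the goal |
|---|---|
| Any rule, within a hand-built class containing the truth | Can be exponential in $N$ |
| Shortest program, in some universal languages | Can be exponential in $L$, with $N=1$ |
| Sample by length, in every universal language | $\tilde\Theta(N\min(N,L))$ in the worst case |

*Table 1: Deterministic worlds with programs of at most $L$ bits, which a fixed deterministic algorithm solves in $N$ episodes.*

We make three contributions, all for the idealized episodic agent of Section 2.

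1. **Universality.** Sampling optimistic programs competes with every computable exploration strategy. With square-root likelihoods this extends to stochastic worlds, and the sampled programs become accurate simulators for each computable adaptive experiment.
2. **The price of optimism.** A lower bound matches the number of episodes needed in deterministic worlds up to logarithms, in every universal language.
3. **The need to sample.** In a dialect that lengthens existing programs by 13 bits, the shortest-program rule needs exponentially many episodes on tasks where sampling needs a constant number.

## 2 Methods

### 2.1 Problem statement and representations

A *task* $c$ is a string specifying finite sets of actions and observations, a horizon $H$, and any side information, such as a goal in natural language. Each episode starts from a reset and lasts $H$ steps. Logarithms are to base 2.

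**States and models.** The state is the list of actions and observations so far in the episode. A *world model* assigns to each state and action a finitely supported rational distribution over pairs (observation, reward). Rewards are nonnegative integers, with no common upper bound across models. This covers finite-horizon MDPs and POMDPs with such parameters.

A *policy* $\pi$ maps states to actions. We identify policies that differ only at states contradicting their own earlier actions. We write $P_w(y\mid\pi)$ for the probability that an episode in $w$ has outcome $y$, its list of actions, observations and rewards. *Reaching the goal* means receiving a positive reward. We assume this is possible in the true world $w$.

In the **deterministic setting**, all models, including $w$, are deterministic. In the **stochastic setting** they are unrestricted.

**Definition 2.1.** A **language** is a partial computable map $U(p,c)$ from binary programs and tasks to world models, whose set of halting programs is prefix-free for each $c$. It is **universal** if, for every language $\Gamma$ in the same setting, there is a string $g$ such that $U(gx,c)=\Gamma(x,c)$ whenever the right side is defined.

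Thus a universal language can run any other through a fixed interpreter. We identify a halting program with its model, and write $L$ for the length of the shortest program for $w$.

### 2.2 The agent

A program satisfies $\phi_2$ if some policy reaches the goal in it with positive probability. Fix an inverse temperature $\beta\ge1$. In episode $t$, with replay buffer $\mathcal D_t=(\pi_s,y_s)_{s<t}$, the **sampling optimist** does the following.

1. Draw a program $p_t$ from
$$\mu_t(p)\ \propto\ 2^{-\beta|p|}\cdot\mathbf 1[\phi_2(p)]\cdot\prod_{s<t}P_p(y_s\mid\pi_s)^{1/2}.$$
2. Compute a policy $\pi_t$ maximizing expected total reward in $p_t$, by backward induction over all states with fixed tie-breaking.
3. Run $\pi_t$ for one episode and record the outcome.

In the deterministic setting the product is the indicator of $\phi_1$, so the agent samples by length subject to $\phi_1\wedge\phi_2$. The **Occam optimist** instead takes a shortest program satisfying $\phi_1\wedge\phi_2$. For either agent, $T$ denotes the first episode that reaches the goal.

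### 2.3 What optimism can imitate

**Definition 2.2.** A **rival** $A$ is an algorithm that reads the task, may flip fair coins, and chooses each policy $\pi^A_i$ from the outcomes of its earlier episodes. On the task at hand it must return a policy almost surely after every history. Its self-delimiting code has length $|A|$.

Write $P^A_p$ for the law of the rival's coins and first $N$ episodes in model $p$, and $\mathbb E^A_p$ for expectation over its run in $p$.

Given a program $p$, we can simulate $A$ inside $p$, read off its $i$-th policy, and add a large reward for following that policy. Call the result a **lure**. In a deterministic world, the lure fits the data whenever $p$ does, unless that policy has already been tried. In a stochastic world, the added reward can be made too rare to refute. Either way, the lures inherit a fixed share of the weight of $p$. They therefore keep their influence as the data accumulate (Lemma A.1).

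## 3 Results

Throughout, $U$ is any universal language and $C$ denotes a constant depending only on $U$.

**Deterministic worlds.** Our first bound does not depend on the complexity of the world.

**Theorem 3.1.** *In the deterministic setting, suppose a deterministic rival $A$ reaches the goal in $w$ within $N$ episodes. For every $\beta\ge1$, the sampling optimist satisfies*
$$\mathbb E[T]\le N\left(C\,2^{|A|}N\log^2(2N)\right)^{\beta}.$$

Intuitively, every program that fits the buffer knows what $A$ would do up to its first untried policy. The agent pays only to name $A$ and the index of that policy. Appendix A gives the proof.

**Short programs and stochastic worlds.** Under noise, a program that fits the buffer no longer determines what the rival would do. Nevertheless, the overhead is essentially the length of the world's program. Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance.

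**Theorem 3.2.** *Let $\beta=1$. Fix any rival $A$ and integers $N,t\ge1$. Let $\lambda=C\,2^{|A|}N\log^2(2N)$, multiplied by $\log^2(2t)$ in the stochastic setting.*

*(a) The sampled programs satisfy*
$$\sum_{s\le t}\mathbb E\,h^2\big(P^A_{p_s},P^A_w\big)\le\lambda L.$$

*(b) If $A$ reaches the goal in $w$ within $N$ episodes with probability at least $1/2$, then $\mathbb E[\min(T,t)]\le\lambda L$.*

In the deterministic setting, (b) gives $\mathbb E[T]\le\lambda L$. In the stochastic setting it gives $\Pr[T>t]\le\lambda L/t$.

Part (a) concerns transfer. Suppose $A$ uses $N$ real episodes to answer some question, such as which policy is best for a new objective. Run $A$ inside a program drawn uniformly from $p_1,\dots,p_t$ instead. Since total variation is at most $\sqrt2\,h$, its chance of answering correctly falls by at most $\sqrt{2\lambda L/t}$. The agent was never told the question.

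The agent also need not be told what structure the world has.

**Corollary 3.3.** *Suppose an algorithm maps each task to a finite list $\mathcal M$ of models, and $w\in\mathcal M$. Suppose some agent reaches the goal within $N$ episodes, with probability at least $1/2$, in every member of $\mathcal M$. Then the sampling optimist with $\beta=1$ reaches the goal with probability at least $1/2$ within $\tilde O(N\log(2|\mathcal M|))$ episodes. The constant depends only on $U$ and the listing algorithm.*

So a goal-reaching guarantee for such a class, whichever dimension it is proved with, carries over to this one agent. Appendix B proves both statements.

**The overhead is tight.** The next result shows that no choice of universal language removes the factor $\min(N,L)$.

**Theorem 3.4.** *In either setting, there are $\gamma>0$ and a deterministic rival $A$ with the following property. For all integers $k,m\ge1$, there is a deterministic two-action world with $H,L=O(k\log(2km))$ in which $A$ reaches the goal within $km+1$ episodes, while the sampling optimist with $\beta=1$ has $\Pr[T\ge\gamma k^2m]\ge1/2$.*

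Given budgets $N$ and $L\ge C\log N$, take $k$ of order $\min(N,L/\log N)$ and $m$ of order $N/k$. This matches Theorems 3.1 and 3.2(b) up to logarithms.

The world is a safe whose combination must be looked up in $k$ stages (Appendix C). It also shows what Turing-completeness buys. An optimist confined to the exact class of these safes only ever guesses combinations, and needs a number of episodes exponential in $k$. Adding false hypotheses makes it exponentially faster.

**The shortest program can fail.** Theorem 3.1 is polynomial at every fixed $\beta\ge1$. It has no analogue at zero temperature, even with a polynomial dependence on $L$ and $H$.

**Theorem 3.5.** *In the deterministic setting, every universal language $U$ has a universal extension $U'$, with $U'(0^{13}p,c)=U(p,c)$, for which the following holds. For all large $n$ and every deterministic tie-breaking rule, there is a two-action world with $H,L=O(n)$ such that:*

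- *the action sequence $0^H$ reaches the goal;*
- *the Occam optimist over $U'$ does not reach the goal in its first $\lfloor1.5^n\rfloor$ episodes.*

In the same language and world, the sampling optimist needs $O(1)$ episodes in expectation for each fixed $\beta$, by Theorem 3.1.

The difficulty is that the lure for $0^H$ is always within a constant number of bits of the shortest program fitting the data. To keep the agent from choosing it, exponentially many other programs must also be that short. Appendix D arranges this by making the agent's questions depend on which programs halt. Individual programs then fit the answers without being able to reconstruct the questions.

## 4 Related Work

**Universal reinforcement learning.** Thompson sampling is asymptotically optimal over countable classes of environments [5]. Related guarantees hold for optimists [4] and for agents with an explicit information objective [7, 8]. Finite-time bounds for unstructured classes grow with the number of candidate environments [6], which is exponential in program length. These works do not assume resets. We assume them, and obtain polynomial bounds relative to any algorithm.

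**Universal search and bad priors.** The description-length prior is Solomonoff's [2]. Competing with all algorithms at cost $2^{|A|}$ is Levin's idea [3], and an agent that explicitly interleaves all deterministic rivals needs only $O(2^{|A|}N)$ episodes. Our finding is that a rule which only fits models and plans in them behaves comparably. Lures resemble the dogmatic environments of Leike and Hutter [9], who reweight a prior to force a chosen policy on a Bayesian agent. We use such environments at their ordinary weight to prove an upper bound. Theorem 3.5 follows their approach of constructing an unfavorable universal machine.

**Structural guarantees.** Bounds for optimism and posterior sampling usually assume a small eluder dimension [10] or decoupling coefficient [11]. The framework of [12] handles general classes through a purpose-built exploration rule. Theorem 3.2 needs no such assumption or rule. Its proof uses the standard analysis of tempered posteriors [15, 11] and a variant of Hellinger subadditivity [16, 12]. We prove the forms we need.

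**Exploration as simulation.** Viteri, Gomezjurado Gonzalez and Barrett [17] judge exploration by whether its data can reproduce other policies' histories, and show that several intrinsic rewards fail this test. Theorem 3.2(a) gives a rate for a related criterion, with resets and for each fixed world.

**Shortest programs versus mixtures.** Minimum description length can have exponentially worse loss bounds than a Bayesian mixture in stochastic prediction [18]. Theorem 3.5 concerns exploration in noiseless worlds. Its mechanism is related to results that a set with large prior weight has a simple member [19, 20], where the exceptions involve information about the halting problem [20]. The random selection of decoys in Appendix D follows the covering arguments in this literature.

## 5 Limitations and Open Directions

Our agent is an idealization. Exact sampling is not computable in a universal language, we do not charge for planning, and the theorems say nothing about any particular LLM. An exponential dependence on $|A|$ is unavoidable for any agent, since a rival's code may contain a password. It still makes the constants impractical.

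We rely on resets. In the deterministic setting we also rely on programs reading the episode's history. The stochastic lure depends only on the current state and action, so that case of Theorem 3.2 also holds for Markov states with a step counter, against rivals that use Markov policies. We do not bound regret.

Finally, Theorem 3.5 uses a specially built dialect. We do not know whether the Occam optimist fails in every universal language.

## A Lures and the proof of Theorem 3.1

In the deterministic setting, call a policy *tried* if its outcome in $w$ is already in the buffer. Define $1/\kappa_{i,t}=C\,2^{|A|}\,i\log^2(2i)$, multiplied by $\log^2(2t)$ in the stochastic setting.

**Lemma A.1.** *Let $\psi\ge0$ be a function on policies, possibly depending on $\mathcal D_t$. In the deterministic setting, assume it vanishes on tried policies. If $\beta=1$, or if both the setting and $A$ are deterministic, then*
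$$\mathbb E[\psi(\pi_t)\mid\mathcal D_t]\ \ge\ \sum_{i\ge1}\kappa_{i,t}^{\beta}\ \mathbb E_{p\sim\mu_t}\mathbb E^A_p\,\psi(\pi^A_i).$$

*Proof.* Let $r$ be the largest reward in a model $p$. Define the lure for $p$ and $\pi$ by changing only rewards.

- *Deterministic setting.* Add $Hr+1$ to the last reward if all $H$ actions agree with $\pi$.
- *Stochastic setting, with parameter $j$.* Put $\delta=2^{-j}/H$. At each step whose action agrees with $\pi$, add $(Hr+1)/\delta$ with probability $\delta$.

The lure satisfies $\phi_2$. Departing from $\pi$ loses at least $Hr+1$ in expected bonus and gains at most $Hr$, so the planner returns $\pi$.

If $p$ fits the buffer and $\pi$ is untried, the deterministic lure also fits, because no recorded episode agrees with $\pi$ throughout. The stochastic lure gives each outcome at least $(1-\delta)^H\ge1-2^{-j}$ times its probability under $p$. With $j=\lceil\log(2t)\rceil$, its likelihood factor in $\mu_t$ is therefore at least half that of $p$.

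Consider the language $\Gamma$ with inputs $\langle A\rangle\langle i\rangle\langle j\rangle\,p\,\rho$, omitting $\langle j\rangle$ in the deterministic setting. It finds $p$ by running $U$ on all prefixes of the remaining input in parallel. It then simulates $A$ in $p$ until $\pi_i^A$ is produced, reading all coin flips from $\rho$. If exactly the bits of $\rho$ were used, it outputs the lure for $p$ and $\pi_i^A$. This domain is prefix-free.

Standard integer codes give $|\langle i\rangle|\le\log i+2\log\log(2i)+1$ and $|\langle j\rangle|\le2\log j+1$. By universality, distinct triples $(i,p,\rho)$ give distinct $U$-programs. Whenever $\psi(\pi_i^A)>0$, this program has $\mu_t$-probability at least
$$\kappa_{i,t}^\beta\,2^{-\beta|\rho|}\mu_t(p).$$
Rational distributions can be sampled exactly with fair coins, so the simulation halts almost surely. For $\beta=1$, summing over $\rho$ with weights $2^{-|\rho|}$ gives the expectation $\mathbb E_p^A$. If the setting and $A$ are deterministic, $\rho$ is empty. Summing over $i$ and $p$ finishes the proof. ∎

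*Proof of Theorem 3.1.* Let $\pi^*_1,\dots,\pi^*_N$ be the policies $A$ uses in $w$. Until the goal is reached, one of them is untried. Let $i$ be the least such index. Every program in the support of $\mu_t$ reproduces the first $i-1$ outcomes of $A$, so it has $\pi^A_i=\pi^*_i$.

Apply Lemma A.1 with $\psi$ the indicator of $\pi^*_i$. The next episode increases $i$ with probability at least $\kappa_{i,t}^\beta$, which here does not depend on $t$. Summing the expected waiting times over $i\le N$ gives the bound. ∎

## B Proof of Theorem 3.2

For a distribution $\mu$ over models, let
$$e_\mu(\pi)=\mathbb E_{p\sim\mu}\,h^2\big(P_p(\cdot\mid\pi),P_w(\cdot\mid\pi)\big).$$

**Lemma B.1.** *For $\beta=1$, $\ \sum_{s\le t}\mathbb E\,e_{\mu_s}(\pi_s)\le L\ln2$.*

*Proof.* Let
$$Z_s=\sum_{p:\,\phi_2(p)}2^{-|p|}\prod_{r<s}\sqrt{P_p(y_r\mid\pi_r)/P_w(y_r\mid\pi_r)}.$$
Then $Z_1\le1$ by Kraft's inequality, and $Z_s\ge2^{-L}$ from the term for $w$. Also $\mathbb E[Z_{s+1}/Z_s\mid\mathcal D_s,\pi_s]=1-e_{\mu_s}(\pi_s)$. Apply $\ln x\le x-1$ and sum over $s$. ∎

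**Lemma B.2.** *Consider a deterministic adaptive experiment with at most $N$ episodes. Let $d_i$ be the squared Hellinger distance between $p$ and $w$ on its $i$-th policy, and let $S=\sum_id_i$. Its transcript laws under $p$ and $w$ satisfy $h^2\le40\,\mathbb E_w\min(1,S)$.*

*Proof.* Work under $w$, and set $d_i=0$ after the experiment stops. Let $\Lambda_i$ be the square root of the likelihood ratio of $p$ to $w$ after $i$ episodes. Then $h^2=1-\mathbb E\Lambda_N$. Given the past, $\Lambda_i$ has mean $(1-d_i)\Lambda_{i-1}$ and second moment at most $\Lambda_{i-1}^2$.

Let $S_i=d_1+\dots+d_i$, and let $\tau$ be the largest $i\le N$ with $S_i\le1/8$. This is a stopping time, because $d_i$ is known before episode $i$. Put $u=1-\mathbb E\Lambda_\tau$. Since $\mathbb E\Lambda_\tau^2\le1$, we have $\mathbb E(1-\Lambda_\tau)^2\le2u$.

The process $\Lambda_i/\prod_{r\le i}(1-d_r)$, stopped at $\tau$, is a martingale. Also $\prod_{r\le\tau}(1-d_r)\ge1-S_\tau\ge1/(1+2S_\tau)$. Hence $1\le\mathbb E[\Lambda_\tau(1+2S_\tau)]$. Using $x\le2+(1-x)^2$,
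$$u\le2\,\mathbb E[\Lambda_\tau S_\tau]\le4\,\mathbb ES_\tau+u/2,$$
so $u\le8\,\mathbb ES_\tau$. Finally,
$$h^2\le u+\mathbb E[\Lambda_\tau\mathbf 1_{\tau<N}]\le3u+2\Pr[S>1/8]\le40\,\mathbb E\min(1,S).\qquad∎$$

We also use a change of measure. For $0\le G\le\theta$, the pointwise bound $P\le2Q+2(\sqrt P-\sqrt Q)^2$ gives
$$\mathbb E_PG\le2\,\mathbb E_QG+4\theta\,h^2(P,Q).\tag{1}$$

The next lemma says that if sampled models misrepresent the rival's experiment, then running the rival inside one sample produces policies that expose errors in an independent sample.

**Lemma B.3.** *For every $\mu$ and every rival,*
$$\mathbb E_{p\sim\mu}\,h^2(P^A_p,P^A_w)\le2^{16}X,\qquad X=\mathbb E_{p\sim\mu}\mathbb E^A_p\sum_{i\le N}e_\mu(\pi_i^A).$$

*Proof.* Both sides are averages over the rival's coins, so fix the coins. Put $\theta=1/320$, $G=\min(\theta,\sum_{i\le N}e_\mu(\pi_i^A))$ and $Y=\mathbb E^A_wG$.

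Let $A'$ follow $A$, but stop just before the episode that would push the sum of $e_\mu$ above $\theta$. Then $G$ is a function of the transcript of $A'$, and it bounds the sum of $e_\mu$ along $A'$. Averaging Lemma B.2 over $p\sim\mu$ gives $\mathbb E_\mu h^2(P_p^{A'},P_w^{A'})\le40Y$. By (1), $Y\le2X+160\theta Y$, so $Y\le4X$.

Now apply Lemma B.2 to $A$ and use the concavity of $\min(1,\cdot)$:
$$\mathbb E_\mu h^2(P_p^A,P_w^A)\le40\,\mathbb E_w^A\min\Big(1,\sum_{i\le N}e_\mu(\pi_i^A)\Big)\le40Y/\theta\le2^{16}X.\qquad∎$$

*Proof of Theorem 3.2.* Put $\kappa=\kappa_{N,t}$. In the deterministic setting, $e_{\mu_s}$ vanishes on tried policies. Lemmas B.3 and A.1 therefore give, for $s\le t$,
$$\mathbb E_{p\sim\mu_s}h^2(P_p^A,P_w^A)\le2^{16}\kappa^{-1}\,\mathbb E[e_{\mu_s}(\pi_s)\mid\mathcal D_s].\tag{2}$$
Summing and applying Lemma B.1 proves (a).

For (b), let $\psi(\pi)$ be the probability that $\pi$ reaches the goal in $w$, and put $G=\min(1,\sum_{i\le N}\psi(\pi_i^A))$. The probability that $A$ succeeds while the running sum is at most 1 is at most $\mathbb E^A_wG$. So is the probability that the sum exceeds 1. Hence $\mathbb E^A_wG\ge1/4$.

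On the event $T\ge s$, the function $\psi$ meets the condition of Lemma A.1. On that event, (1), (2) and Lemma A.1 give
$$\tfrac14\le2\kappa^{-1}\,\mathbb E[\psi(\pi_s)\mid\mathcal D_s]+2^{18}\kappa^{-1}\,\mathbb E[e_{\mu_s}(\pi_s)\mid\mathcal D_s].$$
Multiply by $\mathbf 1_{T\ge s}$, take expectations, and sum over $s\le t$. Since $\sum_s\mathbb E[\mathbf 1_{T\ge s}\psi(\pi_s)]=\Pr[T\le t]\le1$, we get $\mathbb E\min(T,t)\le4(2+2^{18}L)/\kappa$. ∎

*Proof of Corollary 3.3.* For each $N'$, consider the game between deterministic $N'$-episode strategies and members of $\mathcal M$, with the success probability as payoff. Only finitely many outcomes can occur, so this is a finite rational matrix game. Let $A$ solve these games for $N'=1,2,\dots$ until the value is at least $1/2$, which happens by $N'=N$. It then samples an optimal strategy, acting arbitrarily on histories the game does not cover.

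The code of $A$ depends only on the listing algorithm. Encoding $w$ by its position in the list gives $L\le\log|\mathcal M|+O(1)$. Apply Theorem 3.2(b) and Markov's inequality. ∎

## C Proof of Theorem 3.4

A *keypad model* is deterministic and has two actions. Its first $H-1$ steps give a blank observation and no reward. Its last observation (the *display*) and last reward are functions of the typed string (the *query*). When the true world is a keypad, planning in any program $p$ produces a query that depends only on $p$.

**The worlds.** Let $t_0=k^2m$, $B=4kt_0$ and $\Sigma=[m]\times[B]$. The task states $k$ and $m$. Strings of length $H=O(k\log(2km))$ encode *probes* $(u,a)\in\Sigma^{<k}\times[m]$ and *guesses* $u\in\Sigma^k$. A query *extends* $v$ if its list $u$ begins with $v$.

For $z=((a_1,b_1),\dots,(a_k,b_k))$, the keypad $w_z$ displays $b_j$ on the probe $(z_{<j},a_j)$ and pays 1 on the guess $z$. All other displays are blank and all other rewards are zero. Scanning for each $a_j$ in turn reaches the goal within $km+1$ episodes.

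By universality, each $w_z$ has a program with $2^{-|p|}\ge\alpha|\Sigma|^{-k}$, where $\alpha\in(0,1]$ depends only on $U$. Let $\nu(v)$ be the sum of $2^{-|p|}$ over programs whose query is a probe $(v,\cdot)$. Then $\sum_v\nu(v)\le1$.

Draw $z$ uniformly. Let $\tau_j$ be the first episode that probes $(z_{<j},a_j)$, with $\tau_0=0$. The *ghost run* for $v=z_{\le j}$ runs the agent, with the same random seed, on the keypad that answers only the $j$ correct probes along $v$ and never pays. If no program fits a ghost buffer, the agent acts arbitrarily.

**Skipping ahead is unlikely.** Let $\mathcal E$ be the event that, for some $j\ge1$, a query extends $z_{\le j}$ by episode $\min(\tau_j,t_0)$. Up to and including the first such query, the real run makes the same queries as the ghost run for $z_{<j}$, which is independent of $b_j$. Hence $\Pr[\mathcal E]\le kt_0/B=1/4$.

**Most stages are slow.** Let $\Delta=\lfloor\alpha mk/64\rfloor$. Call stage $j\in\{0,\dots,k-1\}$ *quick* if $\mathcal E$ does not occur and $\tau_{j+1}\le\min(t_0,\tau_j+\Delta)$.

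Fix $v=z_{\le j}$. If stage $j$ is quick, the real run and the ghost run for $v$ make the same queries through episode $\tau_{j+1}$. In the ghost run, let $X$ count the probes $(v,\cdot)$ in the $\Delta$ episodes after $\tau_j$, capped at $\lceil m/2\rceil$. Set $X=0$ if $\tau_j>t_0$ or if some query extended $v$ by episode $\tau_j$. Since $a_{j+1}$ is uniform and independent of this run,
$$\Pr[\text{stage }j\text{ is quick}\mid v]\le2\,\mathbb E[X\mid v]/m.$$

During the counted episodes, while the count is below its cap, the probes $(v,\cdot)$ exclude less than half of the worlds $w_{z'}$ with $z'$ extending $v$. Longer queries exclude at most a fraction $\Delta/|\Sigma|\le1/4$. So the normalizing constant of $\mu_t$ is at least $\alpha|\Sigma|^{-j}/4$, which gives
$$\mathbb E[X\mid v]\le4\Delta\,\nu(v)|\Sigma|^j/\alpha.$$
Averaging over $v$ and summing over $j$, the expected number of quick stages is at most $8\Delta/(\alpha m)\le k/8$.

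With probability at least $1/2$, then, $\mathcal E$ does not occur and fewer than $k/2$ stages are quick. In that case either $T>t_0$, or $\tau_1<\dots<\tau_k<T$ and
$$T\ge(\Delta+1)k/2\ge\alpha k^2m/128.$$
Some fixed $z$ attains this probability. ∎

## D Proof of Theorem 3.5

The world will be a keypad with a trail of clues that leads nowhere. We add three kinds of programs to $U$. *Guides* lead the agent down the trail. *Audits* refute the original programs before they can be chosen. *Decoys* occupy the agent at the end.

### D.1 The worlds

Put $q=2^{13}$, $T_0=\lfloor1.5^n\rfloor$ and $R=(7q/4)^n$. A *node* is a list $v=((b_1,a_1),\dots,(b_j,a_j))$ with $j\le n$, *types* $b_i\in\{0,1\}$ and *labels* $a_i\in[q]$. Write $u\wedge v$ for the longest common prefix of two nodes.

The task states $n$. Strings of length $H=O(n)$ encode three disjoint kinds of queries:

- *clues* $(u,b)$, where $|u|<n$ and $b\in\{0,1\}$, with $u$ called the *anchor*;
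- $2^n$ *dummies*;
- the *button* $0^H$.

The keypad $w_v$ displays $a_i$ on $(v_{<i},b_i)$ for each $i\le|v|$, is blank elsewhere, and pays only on the button. It has a program of length $O(n)$.

For each $U$-program $f$ that halts on this task, let $f(x)$ be the last observation it predicts when $x$ is typed and earlier observations are blank. Let $S_f$ be the set of nodes $v$ with $f(v_{<i},b_i)=a_i$ for all $i\le|v|$. This is a tree in which each node has at most two children. Let $y_f$ be its lexicographically first deepest node. Define
$$D_f(v)=|y_f|-|y_f\wedge v|,\qquad\Phi(v)=\sum_{f:\,v\in S_f}2^{-|f|}\,4^{-D_f(v)}.$$
Then $0<\Phi(v)\le1$, and $\Phi(v)$ can be computably approximated from below.

**Lemma D.1.** *We have $\sum_v\Phi(v)\le4$. The sum of $\Phi$ over the descendants of $v$ at distance $d$ is at most $8^d\Phi(v)$.*

*Proof.* Since $y_f$ is deepest, the nodes of $S_f$ with $D_f=D$ lie in a binary tree of height $D$. So $f$ contributes at most $2^{-|f|}\sum_D2^{D+1}4^{-D}=4\cdot2^{-|f|}$ in total. For the second claim, $S_f$ contains at most $2^d$ such descendants $u$, and none unless $v\in S_f$. Each has $D_f(u)\ge D_f(v)-d$. ∎

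For $b\in\{0,1\}^n$, let $W(b)$ be the sum of $\Phi$ over depth-$n$ nodes with type sequence $b$. Let $b^*$ be the lexicographically first $b$ with $W(b)\le4\cdot2^{-n}$. It exists by Lemma D.1.

Call a node with types $b_1\dots b_j$, $j<n$, *switched* if $W(b)>4\cdot2^{-n}$ for every $b$ preceding $b_1\dots b_j10\dots0$. Switched nodes can be computably enumerated. A node with types $b^*_{\le j}$ is switched exactly when $b^*_{j+1}=1$.

### D.2 The language

We use the Kraft–Chaitin theorem [21]: given a computably enumerable list of requested lengths $\ell_i$ with $\sum_i2^{-\ell_i}\le1$, one can computably assign prefix-free codewords of those lengths, uniformly in any parameter.

New programs consist of a 1 followed by such a codeword. Original programs $f$ become $0^{13}f$. The *weight* of a $U'$-program of length $\ell$ is $2^{1-\ell}$, so $f$ has weight $2^{-|f|-12}$. Each new program is a keypad that pays on exactly one query. It therefore satisfies $\phi_2$, and its plan types that query.

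**Audits.** For each $f$ with $y_f$ nonempty, write $y_f=u_f(b,a)$. The audit of $f$ has displays $f(\cdot)$, pays on $(u_f,b)$, and has weight $2^{-|f|-11}$.

**Guides.** The guide $(v,b)$, for $|v|<n$, has the displays of $w_v$ and pays on the clue $(v,b)$. For each integer $k\ge1$ with $\Phi(v)>2^{-k}$, add the guide $(v,0)$ with weight $2^{-k-7}$. If $v$ is switched, also add $(v,1)$ with weight $2^{-k-6}$. The heaviest guide at $v$ has weight between $2^{-8}\Phi(v)$ and $2^{-6}\Phi(v)$. It has type 1 exactly when $v$ is switched. The guides' total weight is at most $6\cdot2^{-7}\sum_v\Phi(v)\le3/16$.

**Decoys.** A decoy consists of a dummy, on which it pays, and a labeling $\sigma$ of the nonempty binary strings of length at most $n$ by $[q]$. A node *agrees* with $\sigma$ if $a_i=\sigma(b_1\dots b_i)$ for all $i$. On a clue $(u,b)$ whose anchor agrees with $\sigma$, the decoy displays $\sigma$ of the types of $u$ followed by $b$. Elsewhere it is blank.

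Put $\varepsilon=\frac12(7/(8q))^n$. We want $R$ decoys with this property: every reward-free keypad buffer of at most $T_0$ episodes that a uniformly random decoy fits with probability at least $\varepsilon$ is fitted by one of them.

There are $\exp(O(nT_0))$ such lists of queries and displays. Independent random decoys all miss a given one with probability at most $e^{-R\varepsilon}$, and $R\varepsilon=\frac12(49/32)^n$. Since $49/32>1.5$, a suitable family exists for large $n$. Find one by exhaustive search, and give each member weight $2^{-\lceil\log R\rceil-1}>1/(4R)$. If none exists, add no decoys.

The requests total at most $2^{-11}+3/16+1/2<1$. So $U'$ is a language, and it is universal because $U$ is.

### D.3 The run

We answer the agent's first $T_0$ queries adaptively, keeping a current node $v$ that starts at the root. If $|v|<n$ and the agent asks $(v,b^*_{|v|+1})$, we choose a label, display it, and move to that child. Every other query gets a blank display. All rewards are zero.

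Call any other clue query a *stray*. For a node $v$, let
$$\Psi(v)=\sum_{\text{strays so far whose anchor }u\text{ begins with }v}16^{-(|u|-|v|)}.$$
A label is *admissible* if the resulting child has $\Psi<1$. We choose only admissible labels.

We maintain the invariant that the button has not been typed and that no stray's anchor is a prefix of the current node, including the node itself. Our answers are then exactly those of $w_v$. Admissible moves preserve the invariant, since a stray anchored at the child would contribute 1 to its $\Psi$.

Call an episode at $v$ *controlled* if some new program of weight at least $2^{-8}\Phi(v)$ fits the buffer. When $|v|<n$, the invariant implies that the heaviest guide at $v$ fits, so the episode is controlled.

**Lemma D.2.** *Controlled episodes preserve the invariant. Each stray made in a controlled episode at $v$ has an anchor $u$ with $|u|\ge|v|-1$ and $d:=|u|-|u\wedge v|\ge1$. These strays satisfy $\sum16^{-d}\le9$.*

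*Proof.* The chosen program fits the buffer and has weight at least $2^{-8}\Phi(v)$. We consider each kind.

*An original program $f$.* Then $v\in S_f$ and $2^{-|f|}\ge16\Phi(v)$, which forces $D_f(v)\ge2$. So $u_f$ is not a prefix of $v$. The audit's query would thus have been answered with a blank, whereas $f$ predicts a label there. Since $f$ fits, that query has not been asked. The audit therefore fits too, and it is heavier. So no original program is chosen.

It follows that the button is not typed. Also, no query is repeated, because a new program stops fitting once its paying query has been asked.

*A decoy.* Its query is a dummy.

*The audit of $f$.* Then $v\in S_f$ and $2^{-|f|}\ge8\Phi(v)$. By the definition of $\Phi(v)$, all such $f$ together have $\sum4^{-D_f(v)}\le1/8$. Hence $d=D_f(v)-1\ge1$ and $16^{-d}\le4^{-D_f(v)}$, so audits contribute at most $1/8$. Since $y_f$ is deepest, $|u_f|\ge|v|-1$.

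*A guide $(u,b)$.* It fits only if $u$ begins with $v$. If $u=v$, it is the heaviest guide at $v$, so $b=b^*_{|v|+1}$ and the query is not a stray. Otherwise $d=|u|-|v|\ge1$, and its weight forces $\Phi(u)\ge\Phi(v)/4$. By Lemma D.1 there are at most $4\cdot8^d$ such $u$, each with two queries. Guides contribute at most $\sum_{d\ge1}8\cdot8^d16^{-d}=8$. ∎

**Reaching a leaf with small $\Phi$.** We enter each node with $\Psi<1$, so we leave it with $\Psi<10$. At that moment the values of $\Psi$ at its children sum to less than 160. Hence at least $q-160\ge7q/8$ labels are admissible.

If some sequence of admissible choices uses up all $T_0$ episodes before reaching depth $n$, the theorem holds for the current $w_v$. Otherwise at least $(7q/8)^n$ leaves with types $b^*$ can be reached. One of them, $z$, has
$$\Phi(z)\le4\cdot2^{-n}(7q/8)^{-n}=4/R.$$
We steer the run to $z$. Every decoy in $U'$ has weight above $2^{-8}\Phi(z)$, so an episode at $z$ is controlled whenever one of them fits.

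**The decoys last.** Suppose the run is at $z$, fewer than $T_0$ episodes have passed, and all were controlled. We show that a uniformly random decoy fits the buffer with probability at least $\varepsilon$. It fits if three conditions hold:

1. Its dummy has not been asked. This has probability at least $1-T_0/2^n\ge1/2$, independently of $\sigma$.
2. The leaf $z$ agrees with $\sigma$. This has probability $q^{-n}$.
3. No stray's anchor agrees with $\sigma$.

For the third, condition on the second and group the strays by $i=|u\wedge z|$. By the invariant, $d=|u|-i\ge1$.

Strays in group $i$ made at depth at most $i$ were counted in $\Psi(z_{\le i})$ when we left that node, so they have $\sum16^{-d}<10$. Those made at depth $j>i$ have $d\ge j-1-i$ and $\sum16^{-d}\le9$, by Lemma D.2. Over the whole group,
$$\sum32^{-d}\le10+9\sum_{j>i}2^{-(j-1-i)}\le28.$$

An anchor that leaves $z$ with the same type and a different label cannot agree with $\sigma$. One that leaves with the other type agrees with probability $q^{-d}\le(32/q)32^{-d}$. So some anchor in group $i$ agrees with probability at most $28\cdot32/q<1/8$.

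This event depends only on the labels of strings beginning with $b^*_{\le i}(1-b^*_{i+1})$. These sets of strings are disjoint for different $i$. The third condition therefore has conditional probability at least $(7/8)^n$.

The product of the three bounds is $\varepsilon$. So one of the decoys in $U'$ fits, and the next episode is controlled. By induction all $T_0$ episodes are controlled, and the button is never typed in $w_z$. ∎
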